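# Self-modeling registration of a generic spline mean with arbitrarily many curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In the self-modeling registration model, $n$ curves are observed with noise at $m$ common time points. Asymptotic normality of the estimated mean and warping components is known for fixed $n$ and $m\to\infty$. This article constructs estimators that are asymptotically normal, without bias, at the rate $(nm)^{-1/2}$, with no relation between $n$ and $m$. It suffices that $nm\to\infty$ and that $m$ exceeds a constant. The scores are fixed unknowns, and the error distribution is unknown; four moments suffice for quadratic warps. We assume compact parameter sets, a nonsingular score covariance, splines of suitable degrees with nested knots, and a mean outside an explicit algebraic set. For quadratic warps, normal errors of known variance, scores with a density and almost all components, we also find the limit of the fixed-$m$ efficient information per observation. It is strictly smaller than the information given by the fixed-$n$ theory.

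KEY WORDS: Curve registration; Incidental parameters; Semiparametric efficiency; Time warping.

## 1 Introduction

Curves in a sample often show the same features at different times, so they must be aligned before their common shape can be estimated. Gervini and Gasser (2004) proposed to write the warping functions in terms of a few spline components shared by all individuals. With $n$ curves and $m$ observations per curve, they showed that least squares is asymptotically normal when $n$ is fixed and $m\to\infty$. For normal errors, the asymptotic variance of the mean and of the components has order $(nm)^{-1}$. They regarded the limit $n\to\infty$ as possibly more interesting, but intractable, because every new curve brings new parameters.

This is the incidental parameter problem of Neyman and Scott (1948). Estimating the individual scores typically leaves a bias of order $1/m$, which is negligible against $(nm)^{-1/2}$ only if $n=o(m)$. Yet the growth data that motivated the model have 232 curves with 30 observations each.

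Several lines of work let the number of curves grow. Kneip and Engel (1995) treat linear transformations of the axes. Bigot and Gendre (2013) obtain minimax rates for shifted curves when $n$ is at most of order $m^{1/6}$. Chakraborty and Panaretos (2021) allow nonparametric warps on grids that become dense. Gervini and Gasser (2005) and Claeskens, Devijver and Gijbels (2021) model the warps as random effects.

There are also general bias corrections (Hahn and Newey, 2004). For smooth likelihoods, the correction of order $k$ of Bonhomme, Jochmans and Weidner (2024) is valid when $n=o(m^k)$. Bonhomme, Jochmans, Newey and Weidner (2026) treat moment conditions, and Beyhum et al. (2026) obtain exponentially small bias for average effects. These general guarantees require $m\to\infty$. Exactly unbiased equations can be characterized by projection when the likelihood is specified (Bonhomme, 2012; Bonhomme, Jochmans and Weidner, 2026), but informative ones need not exist.

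In this article we construct such equations for self-modeling warps, without specifying the error distribution. Under the conditions of Section 2.1, which include a generic spline mean and restrictions on degrees and knots, Theorem 1 gives asymptotic normality at the rate $(nm)^{-1/2}$ whenever $m\ge m_0$ and $nm\to\infty$. The number of components and their supports may be unknown. Theorem 2 shows, for quadratic warps and normal errors, that the fixed-$n$ covariance generically cannot be retained for large fixed $m$, and it gives the limiting loss.

Two ingredients are borrowed. Correcting a polynomial equation for noise is the idea of adjusted least squares (Chan and Mak, 1985; Usevich and Markovsky, 2016; González-Sanz et al., 2025). Estimating polynomials by products of independent replicates goes back to Halmos (1946). The additional difficulty here is that each curve consists of several algebraic arcs, which meet at unknown individual times. We deal with it through a product of determinants whose expectation is exactly zero unless the observations have been assigned to the right arcs.

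## 2 Registration with many curves

### 2.1 The model

The observations are
$$x_{ij}=a_i\,\mu(w_i^{-1}(t_j))+\varepsilon_{ij},\qquad w_i(t)=t+\sum_{l=1}^q s_{il}\phi_l(t),\qquad t\in[0,1].\tag{1}$$
Here $\mu=\mathbf d^\top\tilde{\boldsymbol\beta}$ and $\phi_l=\mathbf c_l^\top\boldsymbol\beta$, where $\tilde{\boldsymbol\beta}$ and $\boldsymbol\beta$ are B-spline bases of degrees $\lambda$ and $\kappa$ with simple interior knots. The $q\times p$ matrix $C$ with rows $\mathbf c_l^\top$ obeys the restrictions of Gervini and Gasser. That is, its rows have unit norm, their supports are consecutive blocks that partition $\{2,\dots,p-1\}$, and their entries are positive on these blocks.

Let $\xi_1<\dots<\xi_N$ be the interior knots of $\tilde{\boldsymbol\beta}$, with $\xi_0=0$ and $\xi_{N+1}=1$. Let $M_k$ be the polynomial that equals $\mu$ on $[\xi_k,\xi_{k+1}]$. Counting complex zeros with multiplicity, put
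$$\operatorname{tr}_kH=\sum_{M_k(u)=0}H(u),\qquad \operatorname{cv}_k=\prod_{M_k'(u)=0}M_k(u).$$
We call $\mu$ *nondegenerate* if the following hold.

- **N1.** Every $M_k$ has degree $\lambda$, $\mu(0)\neq0$, and $\mu'(\xi_k)\ne0$ for $1\le k\le N$.
- **N2.** $\operatorname{cv}_{k-1}\ne\operatorname{cv}_k$ for $1\le k\le N$.
- **N3.** The matrix $(\operatorname{tr}_ku^l)_{0\le k<\kappa,\,1\le l\le\kappa}$ is nonsingular, and $\operatorname{tr}_k(u-\xi_k)^\kappa\ne0$ for $1\le k\le N$.
- **N4.** $M_0$ does not vanish at the mean of its zeros.

These conditions hold for all $\mathbf d$ outside a proper algebraic set (Appendix A.1). Our assumptions, for a known $\delta\in(0,1)$, are as follows.

- **A1.** The grid satisfies $0=t_1<\dots<t_m$ and $(j-1)/m\le t_j\le j/m$. The errors are i.i.d. from a fixed unknown law with $E\varepsilon=0$ and $E|\varepsilon|^{2\kappa}\le1/\delta$.
- **A2.** $\lambda>\kappa\ge1$, and $\lambda$ is coprime to each of $1,\dots,\kappa$. The interior knots of $\boldsymbol\beta$ are among the $\xi_k$, and at least $\max(1,\kappa-1)$ of the $\xi_k$ lie inside the first knot interval of $\boldsymbol\beta$.
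- **A3.** $(\mathbf d,C)$ belongs to a known compact set $\Theta$, which may comprise several values of $q$ and several block patterns. Throughout $\Theta$, $\mu$ is nondegenerate and some component has a piece of degree exactly $\kappa$.
- **A4.** $\delta\le|a_i|\le1/\delta$, $\|\mathbf s_i\|\le1/\delta$ and $w_i'\ge\delta$ for all $i$. Moreover, $\bar a=1$ and $n^{-1}\sum_i\mathbf s_i\mathbf s_i^\top\succeq\delta I$.

The warps of Gervini and Gasser are linear or quadratic splines. For these, A2 holds with a cubic mean whose knots subdivide the knot intervals of $\boldsymbol\beta$, and the last part of A3 is automatic. Their constraint $\bar{\mathbf s}=\mathbf 0$ is allowed but not needed.

### 2.2 Warped splines and algebraic arcs

Write $\mu=\mu(0)\mu^\circ$, and let $\mathbf d^\circ$ collect the free coefficients of $\mu^\circ$. Put $\nu_l=E\varepsilon^l$ and $\vartheta=(\mathbf d^\circ,\nu_2,\dots,\nu_\kappa)$, with true value $\vartheta_0$. A single curve is described by $\pi=(\vartheta,\alpha,\gamma)$, where $\alpha=a\mu(0)$ and $\gamma=C^\top\mathbf s$. Let $\Pi$ be the compact set of values allowed by A3, by the bounds on individual curves in A4, and by $|\nu_l|\le1/\delta$.

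The noiseless curve is $f=g\circ w^{-1}$, with $g=\alpha\mu^\circ$. Let $W_k$ and $G_k$ be the pieces of $w$ and $g$ on $[\xi_k,\xi_{k+1}]$. The graph of $f$ consists of the arcs $u\mapsto(W_k(u),G_k(u))$, which meet at the *breakpoints* $w(\xi_1),\dots,w(\xi_N)$. Arc $k$ satisfies the equation $R_k=0$, where $R_k=R_{W_k,G_k}$ and
$$R_{W,G}(t,y)=\prod_{G(u)=y}\{t-W(u)\}$$
is the classical resultant, normalized to be monic in $t$.

Let $\mathcal F$ be the span of the monomials $t^iy^l$ with $\kappa i+\lambda l\le\kappa\lambda$. Let $\mathbf e(t,y)$ list these monomials with $t^\lambda$ last, and let $\mathcal F_0$ be the span of the others. Appendix A.1 shows that $R_k\in t^\lambda+\mathcal F_0$.

For $B\in\mathcal F$ we have $EB(t,y+\varepsilon)=T_\nu B(t,y)$, where $T_\nu=\sum_{l=0}^\kappa\nu_l\partial_y^l/l!$. This operator fixes $t^\lambda$ and is unitriangular on $\mathcal F_0$. Define $\mathbf b^{(k)}$ by $T_\nu^{-1}R_k=(\mathbf b^{(k)\top},1)\,\mathbf e$. Then, omitting the curve index,
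$$(\mathbf b^{(k)\top},1)\,E\,\mathbf e(t_j,x_j)=0\qquad\text{if }w(\xi_k)\le t_j\le w(\xi_{k+1}).\tag{2}$$
Stack the $\mathbf b^{(k)}$ into $\mathbf b(\pi)$, and write $\mathbf b_i=\mathbf b(\pi_i)$ for curve $i$. The individual parameters can now be eliminated.

**Proposition 1.** *Assume A1–A4. There are $\eta>0$, polynomials $A$ and $A_0$, a vector of polynomials $P$, and a function $\gamma(\cdot,\cdot)$, all with arguments $(\vartheta,\mathbf b)$, with the following properties.*

*(a) The function $\gamma(\vartheta,\mathbf b)$ is affine in $\mathbf b$, and smooth in $\vartheta$ within distance $3\eta$ of the values allowed by $\Pi$. For every $\pi=(\vartheta,\alpha,\gamma)\in\Pi$, at $(\vartheta,\mathbf b(\pi))$ we have*
$$\gamma(\vartheta,\mathbf b)=\gamma,\qquad A_0>0,\qquad A=\alpha A_0,\qquad P=0.$$

*(b) If $\|\vartheta-\vartheta_0\|\le3\eta$, then $n^{-1}\sum_i\|P(\vartheta,\mathbf b_i)\|^2\ge\mathrm{const}\,\|\vartheta-\vartheta_0\|^2$.*

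Unless stated otherwise, constants are positive and depend only on the bases, $\Theta$ and $\delta$. The construction is given in Appendix A.2.

### 2.3 Estimation

Divide $[0,1]$ into $L$ equal cells, where $L$ is a large constant. A *subgrid* consists of the indices $j\ge2$ in one residue class modulo a fixed integer. For one curve, let $Y_l$ and $Y_l'$ be the averages of $\mathbf e(t_j,x_j)$ over cell $l$ on two disjoint subgrids. For a set $I$ of cells, put $\mathsf M_I=\sum_{l\in I}Y_l'Y_l^\top$. Write the last column of the adjugate of $\mathsf M_I$ as $(V_I^\top,U_I)^\top$, with $U_I$ scalar.

A *division* is a partition of the cells into consecutive nonempty blocks $J_0,I_1,J_1,\dots,I_N,J_N$. It represents the guess that breakpoint $k$ lies in $I_k$. With $\Gamma=\prod_{k=1}^N\det\mathsf M_{I_k}$, define
$$U=\sum_{\text{divisions}}\Gamma\prod_{k=0}^NU_{J_k},\qquad V^{(k)}=\sum_{\text{divisions}}\Gamma\,V_{J_k}\prod_{k'\ne k}U_{J_{k'}},\tag{3}$$
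and stack the $V^{(k)}$ into $V$.

**Proposition 2.** *Assume A1 and A2, and let $L$ be large enough. There is a continuous positive function $\bar U$ on $\Pi$ such that, for all large $m$ and uniformly over curves with $\pi\in\Pi$,*
$$EV=\mathbf b(\pi)\,EU,\qquad EU=\bar U(\pi)+O(1/m).$$

The first identity is exact; the proof is in Appendix A.3.

Let $D\ge2$ bound the degrees in $\mathbf b$ of $\|P\|^2$, $A$ and $A_0$. From $2D$ disjoint subgrids, compute independent pairs $(U_r,V_r)$, $r=1,\dots,D$. Map the monomial $b_{k_1}\cdots b_{k_r}$ to
$$V_{1,k_1}\cdots V_{r,k_r}U_{r+1}\cdots U_D,$$
averaged over all orderings of the pairs, and extend linearly. This defines a random linear functional $\mathcal L$. For curve $i$ and every polynomial $F$ of degree at most $D$, Proposition 2 gives
$$E\,\mathcal LF=\rho_iF(\mathbf b_i),\qquad\rho_i=\prod_rEU_r.\tag{4}$$
For large $m$, the $\rho_i$ lie between two positive constants.

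We use $8D$ subgrids, which give four independent functionals $\mathcal L_{i1},\dots,\mathcal L_{i4}$ per curve. Put
$$\bar Y_l(\pi)=L\int_{\text{cell }l}(T_\nu\mathbf e)(t,f(t))\,dt.$$
The estimator is computed as follows. Minimizers are chosen measurably, and any undefined quantity is set to zero.

1. INITIALIZATION. For each curve, choose $\pi\in\Pi$ with $\bar Y(\pi)$ nearest to its cell averages on the first subgrid. Let $\tilde\vartheta$ be the average of the $n$ resulting values of $\vartheta$.

2. SHAPE. Let $\hat\vartheta$ minimize $Q(\vartheta)=n^{-1}\sum_i\mathcal L_{i1}\|P(\vartheta,\cdot)\|^2$ over $\|\vartheta-\tilde\vartheta\|\le2\eta$.

3. COMPONENTS. Compute $\hat S=n^{-1}\sum_i\mathcal L_{i1}\{\gamma(\hat\vartheta,\cdot)\gamma(\hat\vartheta,\cdot)^\top\}$ and select the blocks as in Section 2.4. On block $l$, let $\hat{\mathbf c}_l$ be the normalized vector of row sums of the $l$th diagonal block of $\hat S$.

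4. SCALE. Take a smooth function $\chi$, bounded together with two derivatives, such that $\chi(x)=1/x$ for $x\ge\frac12\min_\Pi\bar U^DA_0$. For $r=1,2$ put
$$\mathcal C_{ir}(x)=x-\chi(\mathcal L_{i,r+2}A_0)\,(x\,\mathcal L_{ir}A_0-\mathcal L_{ir}A),$$
and let $\hat\alpha_i(\vartheta)=\mathcal C_{i2}(\mathcal C_{i1}(x_{i1}))$. Set $\hat\mu=\hat\mu^\circ\,n^{-1}\sum_i\hat\alpha_i(\hat\vartheta)$, with coefficient vector $\hat{\mathbf d}$.

In the last step, $x_{i1}$ is unbiased for $\alpha_i$. The two corrections are control variates: at $\vartheta_0$ they preserve its mean and reduce its variance to $O(1/m)$.

### 2.4 Choosing the number of components

Adjacent indices $k$ and $k+1$ in $\{2,\dots,p-1\}$ are placed in different blocks if
$$\hat S_{kk}\hat S_{k+1,k+1}-\hat S_{k,k+1}^2>(nm)^{-1/4}.$$
The number of resulting blocks estimates $q$.

### 2.5 Consistency and asymptotic normality

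**Theorem 1.** *There is an $m_0$, depending only on the bases, $\Theta$ and $\delta$, such that the following holds along every sequence of models (1) that satisfy A1–A4, with $m\ge m_0$ and $nm\to\infty$.*

*(a) With probability tending to one, $q$ and the blocks are selected correctly.*

*(b) There are nonrandom matrices $\Sigma_{nm}$, bounded by a constant, such that the Prohorov distance between the law of*
$$\sqrt{nm}\,\{(\hat{\mathbf d},\hat C)-(\mathbf d,C)\}$$
*and $\mathcal N(0,\Sigma_{nm})$ tends to zero.*

In (b), the difference is set to zero if $q$ is selected wrongly. The proof is in Appendix A.4.

The theorem covers fixed $n$, fixed $m\ge m_0$, and every regime in between. All parameters may vary along the sequence, so the convergence is uniform over A3 and A4. The rate cannot be improved, since for normal errors the Fisher information is $O(nm)$ even when all $a_i$ and $\mathbf s_i$ are known.

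## 3 Efficiency

We now ask whether the fixed-$n$ covariance can be retained along with the rate. Consider the following setting.

- **B.** A1 and A2 hold with $\kappa=2$ and $p\ge5$, and $\mu$ is nondegenerate. The errors are $\mathcal N(0,\sigma^2)$, with $\sigma>0$ and the blocks known. The vectors $z_i=(\alpha_i,\mathbf s_i)$ are i.i.d. and independent of the errors. Their unknown density is positive on an open set and zero elsewhere. On this set, $\delta\le|\alpha|\le1/\delta$, $\|\mathbf s\|\le1/\delta$ and $w'\ge\delta$.

Let $\theta$ consist of $\mathbf d^\circ$ and local coordinates for $C$. Let $\mathcal I_m$ be the efficient information for $\theta$ in one curve $\mathbf x\in\mathbb R^m$. This is the covariance of the residual of the score after projection on the closed span of the functions $E\{h(z)\mid\mathbf x\}$, with $h$ bounded and centered. If $E\mathbf s=\mathbf 0$ is imposed, $h$ must also be orthogonal to $\mathbf s$. For fixed $m$ and nonsingular $\mathcal I_m$, the limit law of $\sqrt n(\hat\theta-\theta)$ for any regular estimator has covariance at least $\mathcal I_m^{-1}$ (van der Vaart, 1998, Theorem 25.20 and Lemma 25.25).

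For a weight $\omega(t,z)\ge0$, define the matrix $\mathcal I(\omega)$ by
$$v^\top\mathcal I(\omega)v=\sigma^{-2}E\min_{v'}\int_0^1\omega\,(v^\top\partial_\theta f-v'^\top\partial_zf)^2\,dt.$$
The fixed-$n$ covariance of Gervini and Gasser is the inverse of a sum of profile informations, one per curve. Multiplied by $n$, it tends to $\mathcal I(1)^{-1}$.

For $t$ on arc $k$, the quadratic equation $W_k(u)=t$ has, besides $u=w^{-1}(t)$, a second root $u^*$. Put
$$\Delta(t)=G_k(u^*)-G_k(u),\qquad\omega_*(t,z)=1-\frac{\Delta^2/\sigma^2}{\exp(\Delta^2/\sigma^2)-1}.$$

**Theorem 2.** *Assume B, with or without the constraint $E\mathbf s=\mathbf 0$. For every $C$ outside a null set that depends only on the knots and the sequence of grids,*
$$\lim_{m\to\infty}\mathcal I_m/m=\mathcal I(\omega_*).$$
*Both $\mathcal I(\omega_*)$ and $\mathcal I(1)-\mathcal I(\omega_*)$ are positive definite.*

Thus the limits in $n$ and $m$ do not commute. An equation that is unbiased for all scores remains unbiased, by analytic continuation, when any one interior observation is moved to the second branch of its arc. It therefore satisfies about $m$ additional constraints. The loss is small when $|\Delta|$ is large relative to $\sigma$, but it is not zero. The proof is in Appendix A.5.

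## 4 Discussion

For a nondegenerate spline mean, and under the other conditions of Section 2.1, the growing number of scores does not prevent estimation at the rate $(nm)^{-1/2}$. The estimator differs from least squares. It was designed to establish this fact, and we have not studied it numerically. The constant $m_0$ comes from compactness arguments and may be large. We do not claim that the estimator attains the bound of Theorem 2.

Our results do not cover degenerate means, degrees or knots that violate A2, means outside the spline space, or the continuous-time model with correlated errors.

## A Appendix

### A.1 Polynomial arcs

**Nondegeneracy is generic.** Each requirement in N1–N4 says that a rational function of $\mathbf d$ is nonzero, so one example for each suffices.

For N1 and the second part of N3, take $\mu=(u+1)^\lambda$. For N4, take $u^\lambda+1$. For N2 at $\xi_k$, take $x^\lambda-x+x_+^\lambda$ with $x=u-\xi_k$. Indeed, the product of the critical values of $cx^\lambda-x$ is a nonzero multiple of $1/c$.

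For the first part of N3, take $M_0=(u+1)^\lambda$ and $M_k=M_{k-1}+c_k(u-\xi_k)^\lambda$, with the $c_k$ successively large. The zeros of $M_k$ are then arbitrarily close to $\xi_k$. So the matrix is close to $\lambda(x_k^l)$, with the distinct nonzero nodes $-1,\xi_1,\dots,\xi_{\kappa-1}$, and this matrix is nonsingular.

**Lemma 1.** *Let $W$ and $G$ be complex polynomials with $1\le\kappa'=\deg W\le\kappa$ and $\deg G=\lambda$. Put $R=R_{W,G}$.*

*(a) $R\in t^\lambda+\mathcal F_0$, and no nonzero $B\in\mathcal F_0$ satisfies $B(W,G)=0$.*

*(b) If another such pair $(\tilde W,\tilde G)$ has the same $R$, then $(\tilde W,\tilde G)=(W,G)\circ\ell$ with $\ell$ affine. For all but finitely many $\tilde u$, the only solution of $(W,G)(u)=(\tilde W,\tilde G)(\tilde u)$ is $u=\ell(\tilde u)$.*

*(c) Suppose that the derivative of $T_\nu^{-1}R$ vanishes in a direction $(\dot W,\dot G,\dot\nu)$, where $\deg\dot W\le\kappa$ and $\deg\dot G\le\lambda$. Then $W'\dot G=G'\dot W$. If $\kappa'=\kappa$, then also $\dot\nu=0$.*

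*Proof.* (a) The coefficient of $t^i$ in $R$ is a symmetric polynomial of degree at most $\kappa'(\lambda-i)$ in the roots of $G-y$. It is therefore a polynomial in $y$, in the coefficients of $W$ and $G$, and in the reciprocal of the leading coefficient of $G$. The roots are $O(|y|^{1/\lambda})$, so every monomial $t^iy^l$ of $R$ satisfies $\kappa'i+\lambda l\le\kappa'\lambda$. Hence $R\in t^\lambda+\mathcal F_0$.

Since $\kappa'$ and $\lambda$ are coprime, the polynomials $W^iG^l$ with $i<\lambda$ have distinct degrees. They are therefore linearly independent.

(b) The degree of $\mathbb C(u)$ over $\mathbb C(W,G)$ divides both $\kappa'$ and $\lambda$. So $u=\Phi(W,G)$ for a rational function $\Phi$. Each point $(\tilde W,\tilde G)(\tilde u)$ is a zero of $R$, and so equals $(W,G)(u)$ for some $u$. Apart from finitely many $\tilde u$, this forces $u=\ell(\tilde u)$, where $\ell=\Phi(\tilde W,\tilde G)$. As $G\circ\ell=\tilde G$ is a polynomial of degree $\lambda$, $\ell$ has no finite pole and has degree one.

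(c) The hypothesis gives
$$\dot R=\dot T_\nu T_\nu^{-1}R=\sum_{l=2}^\kappa e_l\,\partial_y^lR,$$
where the $e_l$ all vanish only if $\dot\nu=0$. Differentiating $R(W,G)=0$ in the given direction, and also in $u$, yields
$$W'\,\dot R(W,G)=-(\partial_yR)(W,G)\,(W'\dot G-G'\dot W).$$
The polynomial $R$ contains $y^{\kappa'}$, since nothing else can cancel the leading term of $W^\lambda$. So $(\partial_yR)(W,G)$ has degree exactly $(\kappa'-1)\lambda$.

The left side is zero if $\kappa'=1$. Otherwise its degree is at most $\kappa'-1+(\kappa'-2)\lambda<(\kappa'-1)\lambda$. Hence both sides vanish, and $\dot R=0$ by (a). If $\kappa'=\kappa$, the $\partial_y^lR$ are nonzero with distinct degrees in $y$, so all $e_l$ vanish. ∎

Affine substitutions preserve critical values. So N2 and Lemma 1(b) give
$$R_{k-1}\ne R_k,\qquad1\le k\le N.\tag{5}$$

### A.2 Identifiability and proof of Proposition 1

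**Lemma 2.** *(a) On $\Pi$, the function $f$ determines $(\mathbf d^\circ,\alpha,\gamma)$.*

*(b) Let $\dot g$ and $\dot w$ belong to the spans of $\tilde{\boldsymbol\beta}$ and $\boldsymbol\beta$, with $\dot w(0)=0$. If $W_k'\dot G_k=G_k'\dot W_k$ for all $k$, then $\dot g=\dot w=0$.*

*Proof.* (a) Suppose that $g\circ w^{-1}=\tilde g\circ\tilde w^{-1}$. By Lemma 1(a), any subarc determines $R_k$. So (5) shows that both representations have the same breakpoints and the same $R_k$. By Lemma 1(b) and continuity, $w^{-1}\circ\tilde w$ is affine on each $[\xi_k,\xi_{k+1}]$. It fixes the endpoints, so it is the identity. Thus $w=\tilde w$ and $g=\tilde g$. Finally, $\alpha=g(0)$.

(b) Put $x=u-\xi_1$. By A2, $W_1=W_0$ and $\dot W_1=\dot W_0$. Also $G_1-G_0=cx^\lambda$ with $c\neq0$, and $\dot G_1-\dot G_0=\dot cx^\lambda$. Subtracting the first two equations gives
$$\lambda c\,\dot W_0=\dot c\,x\,W_0'.$$
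At $u=0$ this shows that $\dot c=0$. Hence $\dot W_0=0$, and then $\dot G_0=0$.

Suppose next that $\dot W_{k-1}=\dot G_{k-1}=0$, and put $x=u-\xi_k$. Then $\dot W_k=ex^\kappa$ and $\dot G_k=e'x^\lambda$, so $e'x^\lambda W_k'=ex^\kappa G_k'$. Since $\lambda>\kappa$ and $G_k'(\xi_k)\ne0$, we get $e=e'=0$. ∎

*Proof of Proposition 1.* Call a function of $(\vartheta,\mathbf b)$ *regular* if it is a ratio of polynomials whose denominator has no zero on $\mathcal K=\{(\vartheta,\mathbf b(\pi)):\pi\in\Pi\}$.

**Recovering $\gamma$.** Since $\lambda>\kappa$, no monomial $t^{\lambda-1}y^l$ with $l\ge1$ belongs to $\mathcal F$. So the coefficient of $t^{\lambda-1}$ is $-\operatorname{tr}_kW_k$, both in $R_k$ and in $T_\nu^{-1}R_k$. This is a linear system for $\gamma_2,\dots,\gamma_{p-1}$, with regular coefficients that depend only on $\mathbf d^\circ$.

The system has full column rank. Indeed, let a spline in the span of $\boldsymbol\beta$ vanish at $0$ and have pieces $H_k$ with $\operatorname{tr}_kH_k=0$. By A2, $H_0=\dots=H_{\kappa-1}$, and this polynomial is zero by N3. If $H_{k-1}=0$, then $H_k$ is a multiple of $(u-\xi_k)^\kappa$, and is again zero by N3. The normal equations of the system define $\gamma(\vartheta,\mathbf b)$.

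**Recovering $\alpha$.** Let $M_0^\circ=M_0/\mu(0)$, and write
$$R_0=\sum_lr_l(t)y^l,\qquad R_{W_0,M_0^\circ}=\sum_lr_l^\circ(t)y^l.$$
The coefficients of both are regular functions, and $r_l^\circ=\alpha^lr_l$ on $\mathcal K$.

The nonempty set $\{l\ge1:r_l\neq0\}$ has greatest common divisor one. Otherwise $R_0(t,\zeta y)=R_0(t,y)$ for a root of unity $\zeta\ne1$, and Lemma 1(b) gives $M_0\circ\ell=M_0/\zeta$. The affine map $\ell$ then permutes the zeros of $M_0$, so it fixes their mean. This contradicts N4.

Using the inner product of coefficient vectors, put $X_l=\langle r_l^\circ,r_l\rangle$ and $Z_l=\|r_l\|^2$, so that $X_l=\alpha^lZ_l$ on $\mathcal K$. For each $S\subset\{1,\dots,\kappa\}$ with greatest common divisor one, choose integers $n_l$ with $\sum_{l\in S}ln_l=1$, and set
$$N_S=\prod_{l\in S}X_l^{n_l^+}Z_l^{n_l^-},\qquad D_S=\prod_{l\in S}Z_l^{n_l^+}X_l^{n_l^-}.$$
At every point of $\mathcal K$, we have $N_S=\alpha D_S$ for all $S$, and some $D_S$ is nonzero. So
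$$\alpha(\vartheta,\mathbf b)=\sum_SN_SD_S\Big/\sum_SD_S^2$$
is regular and equals $\alpha$. Write it as $A/A_0$, with $A_0$ a square.

**The residual.** The function
$$\mathbf b-\mathbf b\big(\vartheta,\alpha(\vartheta,\mathbf b),\gamma(\vartheta,\mathbf b)\big)$$
is regular and vanishes on $\mathcal K$. Let $P$ be its numerator over a common denominator. This proves (a).

Suppose that $\partial_\vartheta P\,\dot\vartheta=0$ at a point of $\mathcal K$. Then the derivative of $\mathbf b(\pi)$ vanishes in some direction $(\dot\vartheta,\dot\alpha,\dot\gamma)$. Lemmas 1(c) and 2(b) give $\dot\alpha\mu^\circ+\alpha\dot\mu^\circ=0$. Evaluation at $0$ gives $\dot\alpha=0$, and so $\dot{\mathbf d}^\circ=0$. If $\kappa\ge2$, we also have $\dot\nu=0$ unless every $W_k$ has degree below $\kappa$. By A3, that exception confines $\mathbf s$ to a proper linear subspace.

It follows that $\int\partial_\vartheta P^\top\partial_\vartheta P$ is positive definite for every probability law of $(a,\mathbf s)$ that respects the individual bounds in A4 and has $\int\mathbf s\mathbf s^\top\succeq\delta I$. These laws, together with $(\mathbf d,C,\nu)$, form a compact set under weak convergence, on which the integral is continuous. So its smallest eigenvalue is bounded below. Apply this to the empirical law. Since the second derivatives of $P$ are bounded on bounded sets, Taylor's formula gives (b) for small $\eta$. ∎

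### A.3 Proof of Proposition 2

By the Cauchy–Binet formula, every minor of $\mathsf M_I$ is affine in each of the independent vectors $Y_l$ and $Y_l'$. Its expectation is therefore the same minor of $E\mathsf M_I$. Different blocks use different observations, so the expectation of each term in (3) factorizes.

If a block $I$ lies under a single arc $k$, then (2) gives $E\mathsf M_I\,(\mathbf b^{(k)\top},1)^\top=0$. Hence $E\Gamma\ne0$ only if each of $I_1,\dots,I_N$ has a breakpoint in its interior. There are exactly $N$ breakpoints, so in that case each $J_k$ lies under arc $k$.

The adjugate of $E\mathsf M_{J_k}$ is then either zero or has all its columns proportional to $(\mathbf b^{(k)\top},1)^\top$. Thus $EV_{J_k}=\mathbf b^{(k)}EU_{J_k}$. Summing over divisions gives $EV=\mathbf b\,EU$.

The curves $f$ are uniformly Lipschitz, so $EY_l$ and $EY_l'$ equal $\bar Y_l(\pi)+O(1/m)$. Therefore $EU=\bar U(\pi)+O(1/m)$, where $\bar U$ is the value of $U$ at $Y=Y'=\bar Y(\pi)$. This function is continuous. Each of its terms is a product of Gram determinants, so it remains to find one positive term.

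Let $5\eta'$ be a lower bound for the time lengths of the arcs. Consider the Gram matrix of the entries of $(T_\nu\mathbf e)(t,f(t))$ over $[w(\xi_k)-\eta',w(\xi_k)+\eta']$. It is nonsingular by Lemma 1(a) and (5). Without the last entry, the Gram matrix over $[w(\xi_k)+2\eta',w(\xi_k)+3\eta']$ is nonsingular by Lemma 1(a). By compactness of $\Pi$, the eigenvalues of all these matrices are bounded below.

Let $I_k$ consist of the cells that meet the first interval. For large $L$, $J_k$ contains the second. Replacing the functions by their cell averages changes the Gram matrices by $O(1/L)$. So the term of this division is positive for large $L$, uniformly on $\Pi$. ∎

### A.4 Proof of Theorem 1

Write $r=(nm)^{-1/2}$. For curve $i$, let
$$\Xi_i=\prod\big(1+\sqrt m\,\|Y_l-\bar Y_l(\pi_i)\|\big),$$
where the product runs over all cells and subgrids.

The variables $\Xi_i^2$ are uniformly integrable over all $m\ge m_0$ and all parameters. To see this, split each centered summand of $Y_l$ into a centered bounded part and a centered part of small variance, using $E|\varepsilon|^{2\kappa}<\infty$. The normalized sums of the first parts have bounded fourth moments, and those of the second have small variance. So each squared factor is uniformly integrable, and the factors are independent. Also, $E\Xi_i^2$ is bounded by a constant.

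Each $\mathcal LF$ is affine in each cell average. Hence, for $F$ with bounded coefficients,
$$|\mathcal LF-\bar U(\pi_i)^DF(\mathbf b_i)|\le\mathrm{const}\;m^{-1/2}\,\Xi_i,\tag{6}$$
and only the factors of $\Xi_i$ from the subgrids used by $\mathcal L$ are needed.

**Initialization.** For all large $L$, the equality $\bar Y(\pi)=\bar Y(\pi')$ on $\Pi$ implies $\|\vartheta-\vartheta'\|<\eta/3$. Otherwise, letting $L\to\infty$ would give two points with $\vartheta\ne\vartheta'$ and the same function $(T_\nu\mathbf e)(t,f(t))$. Its entries for $y,y^2,\dots,y^\kappa$ determine $f$ and then $\nu$, which contradicts Lemma 2(a).

Fix such an $L$ for which Proposition 2 also holds. By compactness, the implication persists when $\|\bar Y(\pi)-\bar Y(\pi')\|$ is below some constant. By Chebyshev's inequality, an individual estimate then misses $\vartheta_0$ by more than $\eta/3$ with probability $O(1/m)$. The proportion of such curves has mean $O(1/m)$ and variance $O(r^2)$. Since $\Pi$ is bounded, a large $m_0$ ensures that $\Pr(\|\tilde\vartheta-\vartheta_0\|>\eta)=O(r^2)$.

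**Shape.** With probability tending to one, the search region contains the ball of radius $\eta$ about $\vartheta_0$ and lies within the ball of radius $3\eta$. There, (4) and Proposition 1 give
$$EQ(\vartheta_0)=0,\qquad EQ(\vartheta)\ge\mathrm{const}\,\|\vartheta-\vartheta_0\|^2.$$
By (6) and independence across curves, $Q-EQ$ is a polynomial of fixed degree with coefficients $O_p(r)$. So $Q(\hat\vartheta)\le Q(\vartheta_0)$ implies $\|\hat\vartheta-\vartheta_0\|^2\le O_p(r)\|\hat\vartheta-\vartheta_0\|$.

Thus $\hat\vartheta-\vartheta_0=O_p(r)$, and the minimizer is interior. Expanding $\nabla Q(\hat\vartheta)=0$ gives
$$\hat\vartheta-\vartheta_0=-\{\nabla^2EQ(\vartheta_0)\}^{-1}\nabla Q(\vartheta_0)+O_p(r^2).\tag{7}$$
The inverse is bounded, and $E\nabla Q(\vartheta_0)=0$ exactly.

**Components.** Let $\hat S(\vartheta)$ be the matrix of step 3 computed at $\vartheta$. By (4),
$$S:=E\hat S(\vartheta_0)=C^\top\Omega C,\qquad\Omega=n^{-1}\sum_i\rho_i\mathbf s_i\mathbf s_i^\top\succeq\mathrm{const}\,I.$$
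By (6) and Taylor's formula,
$$\hat S-S=\{\hat S(\vartheta_0)-S\}+\nabla E\hat S(\vartheta_0)(\hat\vartheta-\vartheta_0)+O_p(r^2).\tag{8}$$
The minor of $S$ used in Section 2.4 is zero within a block, and is bounded below across blocks. Its estimate has error $O_p(r)=o_p(r^{1/2})$. This proves (a).

The $l$th diagonal block of $S$ is that of $\Omega_{ll}\mathbf c_l\mathbf c_l^\top$. So step 3 applies to $\hat S$ a map that sends $S$ to $C$ and has bounded derivatives near $S$.

**Scale.** Write $\mathcal C_{ik}(x)=X_{ik}x+Z_{ik}$ for $k=1,2$. The four functionals and $x_{i1}$ are independent. At $\vartheta_0$, (4) and the identity $A=\alpha_iA_0$ give $\alpha_iEX_{ik}+EZ_{ik}=\alpha_i$. Hence $E\hat\alpha_i(\vartheta_0)=\alpha_i$. Since $\bar a=1$, these means average to $\mu(0)$.

When all cell averages equal $\bar Y(\pi_i)$, we have $X_{ik}=0$ and $Z_{ik}=\alpha_i$. So (6) gives
$$\sqrt m\,|\hat\alpha_i(\vartheta_0)-\alpha_i|\le\mathrm{const}\;\Xi_i(1+|\varepsilon_{i1}|).\tag{9}$$
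Near $\vartheta_0$, the gradient of $\hat\alpha_i$ is bounded by the right side of (9). Its Hessian is bounded by $\mathrm{const}\,\Xi_i^2(1+|\varepsilon_{i1}|)$, which has bounded mean.

It suffices to consider subsequences along which either $n\to\infty$, or $n$ is constant, $m\to\infty$ and the parameters converge. In both cases, $n^{-1}\sum_i\nabla\hat\alpha_i(\vartheta_0)$ differs from its mean by $o_p(1)$. In the first case, this is Chebyshev's inequality. In the second, $\hat\alpha_i$ is a smooth function of $\vartheta$ and the cell averages, plus $\varepsilon_{i1}X_{i1}X_{i2}$. At $\vartheta_0$ this last term is $O_p(1/m)$ and its gradient is $o_p(1)$. So $\nabla\hat\alpha_i(\vartheta_0)$ converges to a constant, in probability and in mean.

Taylor's formula now gives the analogue of (8) for $\hat\mu(0)-\mu(0)$, with remainder $o_p(r)$.

**Normality.** Combining these expansions with (7), we obtain
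$$\sqrt{nm}\,\{(\hat{\mathbf d},\hat C)-(\mathbf d,C)\}=n^{-1/2}\sum_i\zeta_i+o_p(1),$$
where the $\zeta_i$ are independent and centered, with $\|\zeta_i\|\le\mathrm{const}\,\Xi_i(1+|\varepsilon_{i1}|)$. Put $\Sigma_{nm}=n^{-1}\sum_i\operatorname{Cov}\zeta_i$. This is bounded, so we may assume that it converges.

If $n\to\infty$, uniform integrability of $\|\zeta_i\|^2$ gives Lindeberg's condition. If $n$ is constant, the normalized cell averages are asymptotically normal along a further subsequence, again by Lindeberg's theorem. Each $\zeta_i$ is linear in them up to $o_p(1)$, and uniform integrability identifies the limiting covariance as $\lim\Sigma_{nm}$. This proves (b). ∎

### A.5 Proof of Theorem 2

Fix $v\ne0$ and put $\dot f=v^\top\partial_\theta f$. The score in direction $v$ is $E(\mathcal S\mid\mathbf x)$, where $\mathcal S=\sigma^{-2}\sum_j\varepsilon_j\dot f(t_j)$. We write $E_z$ for expectation given $z$.

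**The null set.** Let $0<t_j<1$, and let $H$ be any one piece of $\gamma^\top\boldsymbol\beta$. The equation $u+\tau H(u)=t_j$ has discriminant
$$D_j(\tau)=\{1+\tau H'(t_j)\}^2-2\tau^2H(t_j)H''.$$
The linear forms $H(t_j)$, $H'(t_j)$ and $H''$ span those coordinates among $\gamma_2,\dots,\gamma_{p-1}$ whose B-splines are active on the piece. The only possible relation among them is $H(0)=0$ or $H(1)=0$, and it involves $H'(t_j)$. So $H(t_j)$ and $H''$ are not proportional. Hence $D_j/\tau^2$ is an irreducible monic quadratic in $1/\tau$ over $\mathbb R(\gamma)$.

If two such quadratics coincide, the forms $H'(t_j)$ and the products $H(t_j)H''$ coincide, so the same coordinates are active. As $p\ge5$, the two pieces are then the same, and so are the two grid points. Distinct grid points therefore give quadratics with a nonzero resultant.

Consequently, for $\gamma$ outside a null set, the following hold for all $m$:

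- every $W_k$ has degree two;
- no $t_j$ is a breakpoint;
- each $D_j$ has two simple zeros, which it shares with no other $D_{j'}$.

Polar coordinates in each block show that, for almost every $C$, this is true for almost every $\mathbf s$. Fix such a $C$.

Since $\lambda$ is odd, $\Delta$ has a bounded number of zeros. So $0<\omega_*<1$ almost everywhere. If $\dot f=v'^\top\partial_zf$, then Lemma 2(b) gives $\dot{\mathbf d}^\circ=0$ and $s_l\dot{\mathbf c}_l\in\operatorname{span}(\mathbf c_l)$. As $\dot{\mathbf c}_l\perp\mathbf c_l$, this contradicts $v\neq0$ when all $s_l\ne0$. Both claims of positive definiteness follow.

Where $\Delta(t)\ne0$, define the likelihood ratio $\Lambda_t=\exp(\Delta\varepsilon/\sigma^2-\Delta^2/2\sigma^2)$ and the residual
$$\varepsilon^\perp=\varepsilon-\frac{\Delta\,(\Lambda_t-1)}{\exp(\Delta^2/\sigma^2)-1}.$$
It is orthogonal to $1$ and $\Lambda_t$, and has variance $\sigma^2\omega_*$.

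**Upper bound.** Let $\psi$ be the efficient score in direction $v$. Since $E_z\psi^2<\infty$ for some $z$, the function $F(\mathbf y)=E\psi(\mathbf y+\boldsymbol\varepsilon)$ extends to an entire function on $\mathbb C^m$. With $\mathbf f=(f(t_j))_j$, we have $E_z\psi=F(\mathbf f)$.

Orthogonality to the nuisance scores shows that $F(\mathbf f)$ is an affine function of $\mathbf s$ alone. Continuing in $\alpha$ to $\alpha=0$ shows that it is constant. Since $E\psi=0$, we have $F(\mathbf f)=0$ throughout the open set of values of $z$. Differentiating in $z$ gives
$$E_z\Big\{\psi\sum_j\varepsilon_j\partial_zf(t_j)\Big\}=0.$$

Now replace $\mathbf s$ by $\tau\mathbf s$, with $\tau$ near $1$. Each interior coordinate of $\mathbf f$ is a polynomial in $1/\tau$ and $\sqrt{D_j(\tau)}$, and coordinates at $t=0$ or $1$ are constant. Continue the identity $F(\mathbf f)=0$ along a complex loop that avoids $0$ and encircles one zero of $D_j$, but no other zero of any discriminant. This changes the sign of the $j$th square root only. Hence $F$ also vanishes when $\Delta(t_j)$ is added to the $j$th coordinate of $\mathbf f$. In other words,
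$$E_z\{\psi\,(\Lambda_{t_j}-1)\}=0.$$

So, for every $v'$,
$$E_z(\psi\mathcal S)=\sigma^{-2}E_z\Big\{\psi\sum_j\varepsilon_j^\perp(\dot f-v'^\top\partial_zf)(t_j)\Big\},$$
where we take $\varepsilon_j^\perp=\varepsilon_j$ at the endpoints and at the zeros of $\Delta$. Since $v^\top\mathcal I_mv=E\psi^2=E(\psi\mathcal S)$, the Cauchy–Schwarz inequality gives
$$v^\top\mathcal I_mv\le\sigma^{-4}E\min_{v'}\sum_j\operatorname{Var}_z(\varepsilon_j^\perp)\,(\dot f-v'^\top\partial_zf)^2(t_j).$$
The choice $v'=0$ bounds the minimum by a multiple of $m$. Riemann sums and Fatou's lemma then give $\limsup v^\top\mathcal I_mv/m\le v^\top\mathcal I(\omega_*)v$.

**Lower bound.** Every square-integrable $\psi$ with $E_z\psi\equiv0$ satisfies $(E\psi\mathcal S)^2\le v^\top\mathcal I_mv\,E\psi^2$. We construct nearly optimal functions of this kind.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $t$ uniform on $[0,1]$ and $x=f(t)+\varepsilon$. Put $\Psi_z^*=\sigma^{-2}\varepsilon^\perp(\dot f-v'^\top\partial_zf)$, where $v'$ attains the minimum in the definition of $\mathcal I(\omega_*)$. Then
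$$\langle\Psi_z^*,\varepsilon\,\partial_zf\rangle=0,\qquad E\|\Psi_z^*\|^2=\sigma^{-2}E\langle\Psi_z^*,\varepsilon\dot f\rangle=v^\top\mathcal I(\omega_*)v.\tag{10}$$

Take $\Theta$ to be the single true point. Since $\mathbf s=C\gamma$, Appendix A.2 gives $z$ as a regular function $z(\mathbf b)$. Clearing a common denominator in $R_k(t,y;z(\mathbf b))$ gives polynomials $\tilde R_k(t,y;\mathbf b)$. Let $D$ now bound their degree in $\mathbf b$.

A *design* consists of a number of cells, one division of them, and polynomials $Q_0(t,y),\dots,Q_N(t,y)$ with rational coefficients. There are countably many designs. Let $T$ be the extension of $T_\nu$ to all polynomials. Given a design, put $\Psi(t,x;\mathbf b)=T^{-1}(Q_k\tilde R_k)$ for $t\in J_k$, and $\Psi=0$ elsewhere.

Fix an integer $B\ge2$ and reserve every $B$th observation. From disjoint subgrids of the reserved observations, compute the statistic $\Gamma$ of the design, a functional $\mathcal L$, and one more pair $(U,V)$. The last two use the $L$ cells of Proposition 2. With $\sum'$ running over the unreserved indices, define
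$$\psi_m=m^{-1/2}\,\Gamma\,\mathcal L\Big\{\textstyle\sum'\Psi(t_j,x_j;\cdot)\Big\}.$$
As in Appendix A.3, either $E_z\Gamma=0$ or every $J_k$ lies under arc $k$. By (4), $E_z\psi_m=0$ in both cases.

Let $\bar\Gamma(z)\ge0$ be the limit of $\Gamma$. Split the polynomial in braces into its mean $\bar F$, with coefficients $O(m)$, and a centered part, with coefficients of order $m^{1/2}$ in every moment. If $\bar\Gamma(z)=0$, then $\Gamma$ has order $m^{-1/2}$ in every moment. If $\bar\Gamma(z)>0$, then $\bar F$ vanishes at the true $\mathbf b$. So (6) shows that, for each design, $E_z\psi_m^4$ is bounded uniformly in $z$ and $m$.

Suppose that $\bar\Gamma(z)>0$, and put $\Psi_z=\bar\Gamma\bar U^D\Psi(\cdot,\cdot;\mathbf b)$ at the true $\mathbf b$. Since $\mathcal L$ is symmetric in its $D$ pairs, linearization gives
$$\psi_m=m^{-1/2}{\textstyle\sum'}\Psi_z(t_j,x_j)+\frac{\bar\Gamma\bar U^{D-1}}{D\sqrt m}\,\nabla\bar F(\mathbf b)^\top\sum_{r=1}^D(V_r-\mathbf bU_r)+o(1)$$
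in mean square given $z$.

On arc $k$ we have $\partial_zR_k=-\partial_yR_k\,\partial_zf$, and $\partial_yT\Psi=\sigma^{-2}E(\varepsilon\Psi)$ at $y=f(t)$. So $m^{-1}\bar\Gamma\bar U^D\nabla\bar F(\mathbf b)$ converges to
$$-(1-1/B)\,\sigma^{-2}\,(\partial z/\partial\mathbf b)^\top\langle\Psi_z,\varepsilon\,\partial_zf\rangle.$$
Together with (10), this gives
$$\limsup_mE_z\Big\{\psi_m-m^{-1/2}{\textstyle\sum'}\Psi_z(t_j,x_j)\Big\}^2\le K_B\|\Psi_z-\Psi_z^*\|^2,\tag{11}$$
where $K_B$ depends neither on $z$ nor on the design.

For almost every $z$, some design with $\bar\Gamma(z)>0$ makes $\|\Psi_z-\Psi_z^*\|$ as small as we wish. Indeed, by Appendix A.3 the $I_k$ may be arbitrarily short. On $J_k$, the polynomial $R_k(t,\cdot)$ is a nonzero multiple of $(y-f)(y-f-\Delta)$. So a function orthogonal to all $T^{-1}(Q_kR_k)$ is, for almost every $t$, orthogonal to every polynomial in $x$ that is orthogonal to $1$ and $\Lambda_t$. Polynomials are dense under the normal law, so this function lies in the span of $1$ and $\Lambda_t$. It is therefore orthogonal to $\Psi_z^*$.

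Given $\eta'>0$, we can thus choose finitely many designs, and disjoint Borel sets of values of $z$ on which their $\bar\Gamma$ are positive, with the following property. If $\Psi_z$ is taken from the corresponding design on each set, and is zero elsewhere, then $E\|\Psi_z-\Psi_z^*\|^2\le\eta'$.

Approximate the indicators of these sets in mean square by bounded continuous functions $\chi_l(\mathbf b)$. Put
$$\psi=\sum_l\chi_l(V/U)\,\psi_m^{(l)},$$
where $\psi_m^{(l)}$ belongs to design $l$. By independence, $E_z\psi\equiv0$.

We have $V/U\to\mathbf b$ in probability, and the fourth moments are bounded. So, if the $\chi_l$ are close enough to the indicators, (11) gives
$$\limsup_mE\Big\{\psi-m^{-1/2}{\textstyle\sum'}\Psi_z(t_j,x_j)\Big\}^2\le(K_B+1)\eta'.$$
The normalized sum in this display has limiting second moment $(1-1/B)E\|\Psi_z\|^2$. Its covariance with $m^{-1/2}\mathcal S$ tends to $(1-1/B)\sigma^{-2}E\langle\Psi_z,\varepsilon\dot f\rangle$. Letting $\eta'\to0$ and using (10), we obtain
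$$\liminf_m v^\top\mathcal I_mv/m\ge(1-1/B)\,v^\top\mathcal I(\omega_*)v.$$
Since $B$ is arbitrary, the proof is complete. ∎

## References

[1] Beyhum, J., Dhaene, G., Pakel, C., and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

[2] Bigot, J., and Gendre, X. (2013). Minimax properties of Fréchet means of discretely sampled curves. *The Annals of Statistics*, **41**, 923–956.

[3] Bonhomme, S. (2012). Functional differencing. *Econometrica*, **80**, 1337–1385.

[4] Bonhomme, S., Jochmans, K., Newey, W. K., and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

[5] Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, revised 2026.

[6] Bonhomme, S., Jochmans, K., and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

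[7] Chakraborty, A., and Panaretos, V. M. (2021). Functional registration and local variations: identifiability, rank, and tuning. *Bernoulli*, **27**, 1103–1130.

[8] Chan, L. K., and Mak, T. K. (1985). On the polynomial functional relationship. *Journal of the Royal Statistical Society*, Series B, **47**, 510–518.

[9] Claeskens, G., Devijver, E., and Gijbels, I. (2021). Nonlinear mixed effects modeling and warping for functional data using B-splines. *Electronic Journal of Statistics*, **15**, 5245–5282.

[10] Gervini, D., and Gasser, T. (2004). Self-modelling warping functions. *Journal of the Royal Statistical Society*, Series B, **66**, 959–971.

[11] Gervini, D., and Gasser, T. (2005). Nonparametric maximum likelihood estimation of the structural mean of a sample of curves. *Biometrika*, **92**, 801–820.

[12] González-Sanz, A., Mordant, G., Samperio, Á., and Sen, B. (2025). Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976.

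[13] Hahn, J., and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica*, **72**, 1295–1319.

[14] Halmos, P. R. (1946). The theory of unbiased estimation. *The Annals of Mathematical Statistics*, **17**, 34–43.

[15] Kneip, A., and Engel, J. (1995). Model estimation in nonlinear regression under shape invariance. *The Annals of Statistics*, **23**, 551–570.

[16] Neyman, J., and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, **16**, 1–32.

[17] Usevich, K., and Markovsky, I. (2016). Adjusted least squares fitting of algebraic hypersurfaces. *Linear Algebra and its Applications*, **502**, 243–274.

[18] Van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
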